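# Inverting the Leverage Score Distribution on Every Polytope, from Noisy Scores or Few Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a point $x$ of the polyhedron $K=\{x\in\mathbb R^d:Ax>b\}$, let $\sigma(x)\in\mathbb R^n$ be the vector of leverage scores of $\mathrm{diag}(Ax-b)^{-1}A$. Li, Song, Wang, Yin and Yu asked how to invert this map, and analyzed a regularized surrogate under conditioning assumptions. We treat the unregularized problem on every polyhedron, with no assumption on conditioning or initialization. Given an arbitrary target $c$, we find in polynomial time a point whose error $\|\sigma(x)-c\|_1$ is within a factor $O(d^4)$ of the global optimum. A factor $2^{\log^{1-\epsilon}d}$ is NP-hard. Given only row indices sampled from $\sigma(x^*)/d$, some of them adversarially corrupted, we find in polynomial time a point that reproduces this distribution. The number of samples is polynomial in $d$ and independent of $n$, $A$ and $b$. Both algorithms rest on a new inequality: volume sampling is $O(d)$-Lipschitz in its leverage scores, and this order is optimal. We also prove a sharp bound on how accurately the scores determine $x$.

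## 1 Introduction

Leverage scores measure the importance of the rows of a matrix, and they are the standard sampling weights in randomized linear algebra. When each constraint of a polytope is divided by its slack at $x$, as in the volumetric barrier [Vai96], the scores become a function of $x$. Li, Song, Wang, Yin and Yu [LSW+24] asked whether an observer of the scores can recover $x$, with data recovery and security in mind.

**Definition 1.1** (Leverage score inversion). Let $A\in\mathbb Q^{n\times d}$ have rank $d$ and no zero row, and let $b,c\in\mathbb Q^n$. Put $s(x):=Ax-b$ and $A(x):=\mathrm{diag}(s(x))^{-1}A$. Let $\sigma(x)$ be the diagonal of $A(x)(A(x)^\top A(x))^{-1}A(x)^\top$. Assume that $K:=\{x:s(x)>0\}$ is nonempty. The goal is to approach
$$\mathrm{OPT}:=\inf_{x\in K}\|\sigma(x)-c\|_1 .$$

This differs from [LSW+24] in two ways. First, we use the $\ell_1$ norm, which corresponds to total variation for the distribution $\sigma(x)/d$. For their Euclidean loss, our approximation factor is multiplied by $\sqrt n$. Second, we fix the signs of the slacks. Any known sign pattern can be made positive by negating rows, and with unknown signs every approximation factor is NP-hard (Theorem F.1).

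**Challenge and Contribution.** The algorithms of [LSW+24] minimize the loss plus a quadratic term chosen to make the sum convex. The minimizer of this sum need not fit $c$.

With exact scores there is a more direct route: compute row weights by frame scaling [DR24], then solve linear equations for $x$. An observer, however, usually sees approximate scores, or only the rows that a sampler selected. The direct route then fails. If the rows nearly split into independent groups, a tiny change in the scores can change the weights by a huge factor. A small sample also misses almost every row. We overcome both obstacles without restricting $A$ or $b$.

**Our Result.** Our first result is a global guarantee for the non-convex problem.

**Theorem 1.2** (Informal version of Theorem G.1). There is a randomized algorithm, running in time polynomial in the input length and $\log(1/\zeta)$, that finds $\hat x\in K$ with $\|\sigma(\hat x)-c\|_1\le O(d^4)\cdot\mathrm{OPT}+\zeta$.

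Our second result inverts the distribution without seeing any score.

**Theorem 1.3** (Informal version of Theorem G.2). Draw $\widetilde O(d^{12}/\epsilon^2)$ indices from $\sigma(x^*)/d$, and let an adversary replace an $\eta$ fraction of them. A polynomial-time algorithm finds $\hat x\in K$ with
$$\mathrm{TV}(\sigma(\hat x)/d,\ \sigma(x^*)/d)\le\epsilon+O(d^5\eta\log(1/\eta)).$$

Our third result says that the inverse problem is stable. For positive row weights $w$, let $\sigma_w$ be the leverage scores and $\mu_w$ the volume sampling distribution (Definition 4.1).

**Theorem 1.4** (Informal version of Theorems B.4 and B.5). For all weights $w,w'$,
$$\mathrm{TV}(\mu_w,\mu_{w'})\le12d\,\|\sigma_w-\sigma_{w'}\|_1 .$$
If $K$ is bounded, then for all $x,x'\in K$,
$$\|x-x'\|_2\le\mathrm{diam}(K)\sqrt{n\,\|\sigma(x)-\sigma(x')\|_1}.$$
Both bounds are optimal up to constant factors.

The second bound converts Theorems 1.2 and 1.3 into guarantees on $x$ itself. It also proves, on every bounded $K$, the one-to-one property that [LSW+24] take as their premise. Finally, the approximation factor has to grow with $d$.

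**Theorem 1.5** (Informal version of Theorem F.1). For every $\epsilon>0$, approximating $\mathrm{OPT}$ within $2^{\log^{1-\epsilon}d}$ is NP-hard. The same holds for the Euclidean loss.

**Notations.** The rows of $A$ are $a_i^\top$. For $p\in\mathbb R^n$ and $T\subseteq[n]$, we write $p(T):=\sum_{i\in T}p_i$. We write $\mathrm{TV}(p,q):=\frac12\|p-q\|_1$ and $t_+:=\max\{t,0\}$. The trace norm is $\|\cdot\|_{\mathrm{tr}}$. The notation $\widetilde O$ hides powers of $\log(d/\epsilon)$.

**Roadmap.** Section 2 reviews related work, and Section 3 outlines the techniques. Section 4 defines the objects that we use, and Section 5 concludes. The appendix contains all proofs.

## 2 Related Work

**Leverage Score Inversion.** The problem was posed in [LSW+24]. The follow-up [LSXY24] inverts a leverage score gradient, again with a regularizer and a nearby starting point. Gu, Song and Yin [GSY24] study how many samples distinguish two given leverage score models. We know of no earlier global approximation guarantee for Definition 1.1, and of no earlier efficient estimator from samples for arbitrary $(A,b)$.

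**Frame Scaling and Stability.** Finding unconstrained row weights with prescribed leverage scores is the frame scaling problem [Bar98, For02]. We use the algorithm of Dadush and Ramachandran [DR24] as a subroutine.

Volume sampling is a maximum entropy distribution relative to the squared minors of $A$. For maximum entropy distributions whose marginals differ by $\epsilon$, Straszak and Vishnoi [SV19] bound the total variation distance by $\sqrt\epsilon$ times a polynomial in the input size and $\log(1/\epsilon)$. They ask whether $\sqrt\epsilon$ can be improved to $\epsilon$. Theorem 1.4 does so for volume sampling, with a constant depending only on $d$. The diagonalization step in its proof follows an idea of Hamilton and Moitra [HM19], who bound the Euclidean distance between frames.

**Learning with Noise.** Rescaling examples so that their average gives a reliable cut is a known method for noisy linear models [BFKV98, DPT21]. Our Lemma D.1 is a finite version of the reweighting of Cohen et al. [CLM+15]. Fitting a distribution through its one-element conditionals goes back to Besag [Bes75]. Dereziński [Der19] obtains determinantal samples from leverage score samples when the row weights are known. In our setting the weights are the unknown.

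## 3 Technique Overview

**From Scores to Profiles.** The *profile* of $x$ in a direction $y$ is the distribution on rows proportional to $\langle a_i,y\rangle^2/s_i(x)^2$. Profiles involve no matrix inverse, and a lower bound on one entry of a profile is a convex constraint on $x$. We show that closeness of profiles in well-spread directions forces closeness of volume sampling distributions, and hence of scores. The proof interpolates the logarithms of the weights and cuts their difference into level sets. The number of sampled rows in a level set is an integer, so its mean deviation is at most twice its variance. This is why no square root appears.

**Directions That Survive Noise.** Frame scaling gives weights $w$ that fit the data. These may be far from the true weights, and their profile in a fixed direction may be entirely wrong. We therefore draw a basis from $\mu_w$, delete one row, and take $y$ orthogonal to the remaining rows. The profile in this direction is the conditional law of the deleted row. By Theorem 1.4, it is nearly correct on average. These directions are also isotropic.

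**Cutting Planes from Mostly Correct Inequalities.** At a trial point, each profile entry that is too small suggests a linear inequality. If the trial point fits much worse than the optimum, only an $O(1/d)$ fraction of these inequalities is wrong. After reweighting, their sum is a valid cut for the ellipsoid method.

**Learning a Profile from Samples.** From a small sample, we know a profile only through the masses of sets defined by a few quadratic inequalities. We recover the profile with a second cutting plane method. Its cut adds reweightings at all dyadic scales, so we never need to identify the scale that carries the error.

## 4 Problem Formulation

In this section, we define the objects used in the proofs.

**Definition 4.1** (Weights and volume sampling). For $w\in\mathbb R_{>0}^n$, let $W:=\mathrm{diag}(w)$ and
$$H_w:=A^\top WA,\qquad P_w:=W^{1/2}AH_w^{-1}A^\top W^{1/2}.$$
Let $\sigma_w$ be the diagonal of the projection $P_w$. Volume sampling is the distribution on $d$-subsets $B\subseteq[n]$ given by
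$$\mu_w(B):=w^B\det(A_B)^2/\det H_w,\qquad w^B:=\prod_{i\in B}w_i .$$
A subscript $x\in K$ stands for the weights $w_i=s_i(x)^{-2}$. In particular, $\sigma_x=\sigma(x)$.

**Definition 4.2** (Profiles). For $y\ne0$, let $p_w^y(i):=w_i\langle a_i,y\rangle^2/(y^\top H_wy)$. Directions $y_1,\dots,y_N$ are *$\beta$-spread* for $w$ if
$$\sum_{l=1}^N\frac{y_ly_l^\top}{y_l^\top H_wy_l}\succeq\beta H_w^{-1}.$$

**Definition 4.3** (Random directions). For a $(d-1)$-subset $F$, define $y_F$ by letting $\langle a,y_F\rangle$ be the determinant of $A_F$ with the row $a^\top$ appended. Let $\nu_w$ be the law of the set $F$ obtained by deleting a uniform element from $B\sim\mu_w$.

**Definition 4.4** (Quadratic discrepancy). Let $\bar a_i:=(a_i,-b_i)\in\mathbb R^{d+1}$. A *quadratic set* has the form $\{i:\bar a_i^\top Q\bar a_i>0\}$ for a symmetric matrix $Q$. For $v\in\mathbb R^n$, let $\|v\|_{(j)}$ be the maximum of $|v(T)|$ over intersections $T$ of $j$ quadratic sets. Note that $[n]$ is a quadratic set.

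## 5 Conclusion

Leverage scores can be inverted globally on every polytope, from noisy values or from a number of samples that depends only on the dimension and the accuracy. Hiding the scores and releasing only sampled row indices therefore does not prevent an observer from building an equivalent sampler. We have not optimized the powers of $d$. The best approximation factor lies between $2^{\log^{1-\epsilon}d}$ and $O(d^4)$, unless $\mathrm P=\mathrm{NP}$ or $\mathrm{NP}\subseteq\mathrm{BPP}$, and we leave its value open. We also leave open the least number of samples needed by an efficient algorithm.

# Appendix

**Roadmap.** Appendix A collects known tools, and Appendix B proves the stability bounds. Appendix C treats random directions and bit lengths. Appendices D and E give the two cutting plane methods. Appendix F proves hardness, and Appendix G proves the main theorems.

## A Preliminary

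In this section, we state the known results that we use. Throughout, "poly" denotes a polynomial in the bit length of the data at hand.

**Fact A.1** ([HKPV06]). One can sample $B\sim\mu_w$ in polynomial time, with negligible error. With $P=P_w$, we have $\Pr[i\in B]=P_{ii}$, and $\Pr[i,j\in B]=P_{ii}P_{jj}-P_{ij}^2$ for $i\ne j$. Consequently:

- **Part 1.** $\|\sigma_w-\sigma_{w'}\|_1\le2d\,\mathrm{TV}(\mu_w,\mu_{w'})$.
- **Part 2.** For $T\subseteq[n]$ and $X:=P\,\mathrm{diag}(\mathbf 1_T)P$, we have $\mathrm{Var}|B\cap T|=\sum_{i\in T,j\notin T}P_{ij}^2=\mathrm{tr}(X-X^2)$.

**Fact A.2** (Frame scaling). Given $c$ and $\zeta>0$, one can compute in polynomial time rational weights $w>0$ with $\|\sigma_w-c\|_1\le\inf_{w'}\|\sigma_{w'}-c\|_1+\zeta$.

*Proof.* By Fact A.1, every $\sigma_{w'}$ lies in the base polytope of the rows of $A$. Compute an $\ell_1$-nearest point to $c$ in this polytope [GLS88]. Mix in a tiny multiple of $\sigma_{\mathbf 1}$ to make it positive. For a positive point of the base polytope, [DR24, Theorem 2.4] finds weights whose scores match it within $\epsilon$, in time polynomial in the input length and $\log(1/\epsilon)$. ∎

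**Fact A.3** (Ellipsoid method [GLS88]). Let $Z$ be an unknown ball of radius $2^{-\mathrm{poly}}$ whose center has norm at most $2^{\mathrm{poly}}$. Let $g$ be a polynomial-time map on rational vectors. In polynomial time, one can produce a list of points that contains some $z$ with $\langle g(z),z'-z\rangle\le0$ for some $z'\in Z$.

Indeed, otherwise every central cut keeps $Z$ while the volume falls below that of $Z$. Some of our cuts contain square roots. We prove those cuts valid with slack at least $2^{-\mathrm{poly}}$, so they remain valid after rounding.

**Fact A.4** (Discrepancy).

- **Part 1.** If $\hat\pi$ is the empirical distribution of $m$ independent samples from $\pi$, then $\|\hat\pi-\pi\|_{(3)}=O(d/\sqrt m)$ with probability at least $0.99$.
- **Part 2.** Let $|f_i|\le D$ for all $i$. Suppose that $\{f>\theta\}$ and $\{f<-\theta\}$ are intersections of $j$ quadratic sets for all $\theta>0$. Then $|\sum_iv_if_i|\le2D\|v\|_{(j)}$ and $|\sum_iv_if_i^2|\le2D^2\|v\|_{(j)}$.

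*Proof.* Quadratic sets are halfspaces in dimension $(d+1)^2$, so their triple intersections have VC dimension $O(d^2)$. Part 1 is then the VC inequality [DL01]. For Part 2, integrate over level sets. ∎

## B Stability of the Inverse Problem

In this section, we prove Theorem 1.4.

### B.1 Profiles Control Volume Sampling

Fix weights $w,w'$. Let $h_i:=\ln(w_i'/w_i)$ and $T_t:=\{i:h_i>t\}$. A subscript $\tau\in[0,1]$ refers to the weights $w_ie^{\tau h_i}$.

**Lemma B.1.** We have
$$\mathrm{TV}(\mu_w,\mu_{w'})\le\int_0^1\!\!\int_{\mathbb R}\mathrm{Var}_{\mu_\tau}|B\cap T_t|\,dt\,d\tau=\int_0^1\sum_{i<j}(P_\tau)_{ij}^2\,|h_i-h_j|\,d\tau .$$

*Proof.* Let $h(B):=\sum_{i\in B}h_i$ and $Y_t:=|B\cap T_t|$. Then
$$\frac{d}{d\tau}\ln\mu_\tau(B)=h(B)-\mathbb E\,h(B)=\int_{\mathbb R}(Y_t-\mathbb EY_t)\,dt .$$
Hence $\mathrm{TV}(\mu_w,\mu_{w'})\le\frac12\iint\mathbb E|Y_t-\mathbb EY_t|\,dt\,d\tau$. For an independent copy $Y_t'$,
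$$\mathbb E|Y_t-\mathbb EY_t|\le\mathbb E|Y_t-Y_t'|\le\mathbb E(Y_t-Y_t')^2=2\,\mathrm{Var}\,Y_t,$$
where the first step is Jensen's inequality and the second uses that $Y_t-Y_t'$ is an integer. The equality in the lemma follows from Part 2 of Fact A.1. ∎

**Lemma B.2.** Fix $y\neq0$. Write $p_\tau:=p_\tau^y$ and $\delta:=\mathrm{TV}(p_0,p_1)$. Then we have:

- **Part 1.** Each $p_\tau(T_t)$ is nondecreasing in $\tau$, and $\mathrm{TV}(p_0,p_\tau)=\max_t\big(p_\tau(T_t)-p_0(T_t)\big)\le\delta$.
- **Part 2.** If $\delta\le1/4$, then $\int_0^1\int_{\mathbb R}p_\tau(T_t)(1-p_\tau(T_t))\,dt\,d\tau\le6\delta$.

*Proof.* **Proof of Part 1.** Since $p_\tau(i)\propto p_0(i)e^{\tau h_i}$, every set $T$ satisfies
$$\frac d{d\tau}p_\tau(T)=\sum_{i\in T,\,j\notin T}p_\tau(i)p_\tau(j)(h_i-h_j).\tag{1}$$
This is nonnegative for $T=T_t$. The likelihood ratio is increasing in $h_i$, so total variation is attained on some $T_t$.

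**Proof of Part 2.** Let $t_0$ be a median of $h$ under $p_0$. The inner integral is at most $\mathbb E_{p_\tau}(h-t_0)_++\mathbb E_{p_\tau}(t_0-h)_+$. By Part 1, $p_\tau(h\le t_0)\ge1/4$ and $p_\tau(h\ge t_0)\ge1/2$. So Eq. (1) gives
$$\frac d{d\tau}p_\tau(h>t_0)\ge\tfrac14\mathbb E_{p_\tau}(h-t_0)_+,\qquad\frac d{d\tau}p_\tau(h\ge t_0)\ge\tfrac12\mathbb E_{p_\tau}(t_0-h)_+ .$$
Each left side integrates to at most $\delta$. The total is therefore at most $4\delta+2\delta$. ∎

**Lemma B.3.** If $y_1,\dots,y_N$ are $\beta$-spread for $w$, then
$$\mathrm{TV}(\mu_w,\mu_{w'})\le\frac{24}{\beta}\sum_{l=1}^N\mathrm{TV}(p_w^{y_l},p_{w'}^{y_l}).$$

*Proof.* Let $\delta_l$ be the $l$-th term of the sum. We may assume $\sum_l\delta_l\le\beta/16$, since otherwise the right side exceeds $1$. Call $l$ *good* if $\delta_l\le1/4$.

Let $v_{l,\tau}$ be the unit vector along $W_\tau^{1/2}Ay_l$. Its squared entries form $p_\tau^{y_l}$, and its signs do not depend on $\tau$. By Part 1 of Lemma B.2,
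$$\|v_{l,\tau}-v_{l,0}\|_2^2\le\|p_\tau^{y_l}-p_0^{y_l}\|_1\le2\delta_l .$$
Let $V$ have columns $v_{l,0}$, so that $VV^\top\succeq\beta P_w$. Let $V_\tau$ have columns $v_{l,\tau}$ for good $l$ and zero columns otherwise. Then $\|V_\tau-V\|_F^2\le4\sum_l\delta_l\le\beta/4$. So the $d$-th singular value of $V_\tau$ is at least $\sqrt\beta/2$. Its columns lie in the $d$-dimensional range of $P_\tau$, and hence $V_\tau V_\tau^\top\succeq\frac\beta4P_\tau$.

For $X:=P_\tau\mathrm{diag}(\mathbf 1_{T_t})P_\tau$, we obtain
$$\frac\beta4\,\mathrm{Var}_{\mu_\tau}|B\cap T_t|\le\sum_{l\text{ good}}v_{l,\tau}^\top(X-X^2)v_{l,\tau}\le\sum_{l\text{ good}}p_\tau^{y_l}(T_t)\big(1-p_\tau^{y_l}(T_t)\big).$$
The first step uses Fact A.1 and $X-X^2\succeq0$. The second uses $v^\top X^2v\ge(v^\top Xv)^2$ for unit $v$. Now integrate and apply Lemmas B.1 and B.2. ∎

### B.2 Volume Sampling is Lipschitz in the Scores

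**Theorem B.4** (Formal version of the first bound in Theorem 1.4). For all positive $w,w'$, we have $\mathrm{TV}(\mu_w,\mu_{w'})\le12d\,\|\sigma_w-\sigma_{w'}\|_1$. The factor $12d$ cannot be replaced by anything smaller than $(d-1)/2$.

*Proof.* Choose a basis $y_1,\dots,y_d$ that is orthogonal for both $H_w$ and $H_{w'}$. For each of the two weight vectors, the sum in Definition 4.2 equals $H^{-1}$. So the basis is $1$-spread, $\sigma_w=\sum_lp_w^{y_l}$, and $\sigma_{w'}=\sum_lp_{w'}^{y_l}$. For every $t$,
$$\sum_l\big(p_{w'}^{y_l}(T_t)-p_w^{y_l}(T_t)\big)=\sigma_{w'}(T_t)-\sigma_w(T_t)\le\tfrac12\|\sigma_w-\sigma_{w'}\|_1 .$$
By Part 1 of Lemma B.2, every summand is nonnegative, and its maximum over $t$ is $\mathrm{TV}(p_w^{y_l},p_{w'}^{y_l})$. So each of these $d$ distances is at most $\frac12\|\sigma_w-\sigma_{w'}\|_1$. Lemma B.3 gives the bound.

For optimality, take the rows $e_1,\dots,e_d$ and $f_j:=e_j+e_{j+1}$ for $j<d$. Give $(e_j,f_j)$ the weights $(2^j,\epsilon2^{j+1})$ in $w$ and $(2^{-j},\epsilon2^{-j})$ in $w'$. Up to $O(\epsilon^2)$, only the coordinate basis and its single exchanges have mass. Under $w$, the row $f_j$ replaces $e_j$ with probability $2\epsilon$ and replaces $e_{j+1}$ with probability $\epsilon$. Under $w'$, these probabilities are swapped. To first order, the total variation distance is $(d-1)\epsilon$, while only the scores of $e_1$ and $e_d$ change, each by $\epsilon$. ∎

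### B.3 The Scores Determine the Point

Let $\|y\|_K:=\inf\{\theta>0:y\in\theta(K-K)\}$. For bounded $K$, we have $\|y\|_2\le\mathrm{diam}(K)\|y\|_K$.

**Theorem B.5** (Formal version of the second bound in Theorem 1.4). For all $x,x'\in K$, we have $\|x'-x\|_K^2\le n\,\|\sigma(x')-\sigma(x)\|_1$.

*Proof.* Let $y:=x'-x$, $x_\tau:=x+\tau y$ and $T:=\{i:\langle a_i,y\rangle>0\}$. At $x_\tau$, write $P:=P_{x_\tau}$ and $g:=A(x_\tau)y$. The gradient formula of [LSW+24] reads $\frac d{d\tau}\sigma_i(x_\tau)=-2\sum_jP_{ij}^2(g_i-g_j)$. Summing over $i\in T$ gives $-2\phi(\tau)$, where
$$\phi(\tau):=\sum_{i\in T,\,j\notin T}P_{ij}^2(|g_i|+|g_j|).$$
Therefore $\int_0^1\phi\le\frac14\|\sigma(x')-\sigma(x)\|_1$.

Split $g=g_+-g_-$ into its positive and negative parts. Since $Pg=g$, we can define $e:=(I-P)g_+=(I-P)g_-$. For $j\notin T$ we have $e_j=-(Pg_+)_j$, and for $i\in T$ we have $e_i=-(Pg_-)_i$. By Cauchy–Schwarz, $\|e\|_\infty^2\le\|g\|_1\phi(\tau)$.

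Write $Pg_\pm=A(x_\tau)y_\pm$, so that $y=y_+-y_-$. Every entry of $Pg_\pm=g_\pm-e$ is at least $-\|e\|_\infty$. Thus $x_\tau+y_\pm/\theta\in K$ for all $\theta>\|e\|_\infty$, which shows $\|y\|_K\le\|e\|_\infty$.

Finally, $x,x'\in K$ implies $|g_i|\le1/\min\{\tau,1-\tau\}$. Hence $\min\{\tau,1-\tau\}\|y\|_K^2\le n\phi(\tau)$. Integrating over $\tau$ finishes the proof. ∎

To see that this is sharp, take $K=(0,1)$ with the constraint $x>0$ repeated $n-1$ times. The remaining row has score $x^2/(x^2+(n-1)(1-x)^2)$. So both the square and the factor $n$ are needed. The example also shows that estimating $x$ itself can require $\Omega(n)$ samples.

## C Random Directions and Bit Length

In this section, we analyze Definition 4.3 and show that points of polynomial bit length suffice. Applying Cauchy–Binet to $\det(H_w+taa^\top)$ and comparing the coefficients of $t$ gives
$$\sum_Fw^Fy_Fy_F^\top=\det(H_w)H_w^{-1}.\tag{2}$$

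**Lemma C.1.** Let $\rho:=\mathrm{TV}(\mu_w,\mu_{w'})$ and $N:=\lceil8d\ln(100d)\rceil$. Then we have:

- **Part 1.** $\mathrm{TV}(\nu_w,\nu_{w'})\le\rho$ and $\mathbb E_{F\sim\nu_w}\mathrm{TV}(p_w^{y_F},p_{w'}^{y_F})\le2\rho$.
- **Part 2.** With probability at least $0.99$, the directions of $N$ independent sets $F\sim\nu_w$ are $\frac N{2d}$-spread for $w$.

*Proof.* **Proof of Part 1.** The joint law of $F$ and the deleted element $i$ is $\mu_w(F\cup\{i\})/d=\nu_w(F)p_w^{y_F}(i)$. The joint laws for $w$ and $w'$ are at distance $\rho$, which gives the first bound. The expectation is the distance between $\nu_w(F)p_w^{y_F}(i)$ and $\nu_w(F)p_{w'}^{y_F}(i)$. Both are within $\rho$ of the joint law for $w'$.

**Proof of Part 2.** We have $\nu_w(F)=w^Fy_F^\top H_wy_F/(d\det H_w)$. By Eq. (2), the unit vector along $H_w^{1/2}y_F$ has second moment $I/d$. The matrix Chernoff bound [Tro12] gives failure probability at most $de^{-N/(8d)}\le0.01$. ∎

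**Lemma C.2.** For every $x\in K$ and $\zeta\in(0,1)$, there is a rational $x'\in K$ with $\mathrm{TV}(\mu_x,\mu_{x'})\le\zeta$ whose bit length is polynomial in that of $(A,b)$ and in $\log(1/\zeta)$.

*Proof.* Let $\chi\le2^{\mathrm{poly}}$ be the largest absolute ratio of two nonzero $d\times d$ minors of $A$. By Eq. (2),
$$|w_j\,a_i^\top H_w^{-1}a_j|\le\chi\sum_{F\not\ni j}\mu_w(F\cup\{j\})\le\chi .$$
This gives the standard bound $(P_w)_{ij}^2\le\chi^2w_i/w_j$ for all $w$.

Fix an integer $M$. Impose $s(x')>0$, together with the following constraints for each pair with $s_i(x)\ge s_j(x)$.

- If $s_i(x)\ge Ms_j(x)$, require $s_i(x')\ge Ms_j(x')$.
- Otherwise, require $\ell s_j(x')\le Ms_i(x')\le(\ell+1)s_j(x')$, where $\ell:=\lfloor Ms_i(x)/s_j(x)\rfloor\ge M$.

The point $x$ satisfies this rational linear system. So it has a solution $x'$ of bit length polynomial in that of $(A,b,M)$.

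Apply Lemma B.1 to $x$ and $x'$. For a pair of the first kind, $\ln(w_j/w_i)$ moves at speed $|h_i-h_j|$ in one direction and stays above $2\ln M$. The pair contributes at most $\chi^2\int_{2\ln M}^\infty e^{-u}du=\chi^2/M^2$. A pair of the second kind has $|h_i-h_j|\le2/M$, so it contributes at most $2/M$. Take $M=\lceil2n^2\chi^2/\zeta\rceil$. ∎

If $x^*\in K$ has polynomial bit length, its slacks lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. On a ball of radius $2^{-\mathrm{poly}}$ around $x^*$, they change by as small a relative amount as we need. This supplies the balls required by Fact A.3.

## D Fitting a Point to Profiles

In this section, we find a point whose profiles approximately match given distributions.

### D.1 Reweighting

**Lemma D.1** (Variant of [CLM+15, Theorem 2]). Given rational vectors $v_i\in\mathbb R^k$, masses $\lambda_i\ge0$ and $\kappa,\xi>0$, one can compute in polynomial time a matrix $G\succ0$ with the following properties. For any $u\in\mathbb R^k$, put
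$$\omega_i:=\min\{1,(\kappa v_i^\top G^{-1}v_i)^{-1/2}\},\qquad f_i:=\omega_i\langle v_i,u\rangle,\qquad D:=\sqrt{u^\top Gu/\kappa}.$$

- **Part 1.** The set $\{i:\omega_i<1\}$ has mass at most $2k\kappa$.
- **Part 2.** $|f_i|\le D$ for all $i$.
- **Part 3.** $\sum_i\lambda_if_i^2\ge\kappa D^2-\xi\|u\|_2^2$.

*Proof.* Start with all $\theta_i=1$, and maintain $G=\xi I+\sum_i\lambda_i\theta_iv_iv_i^\top$. While some $i$ has $\kappa\theta_iv_i^\top G^{-1}v_i>1$, halve $\theta_i$. Since $G\succeq\xi I$, this stops after polynomially many steps. At the end, $\theta_i\le\omega_i^2$ for all $i$, which gives Part 3. Part 2 is Cauchy–Schwarz.

If $\omega_i<1$, then $\theta_i$ was halved. Since $G$ only decreases, such an index ends with $\kappa\theta_iv_i^\top G^{-1}v_i>1/2$. Part 1 now follows from $\sum_i\lambda_i\theta_iv_i^\top G^{-1}v_i\le k$. ∎

### D.2 The Fitting Algorithm

**Lemma D.2** (Fit). Suppose we are given nonzero directions $y_1,\dots,y_N$, probability vectors $\bar p^1,\dots,\bar p^N$, a length $L$ in unary, and $\zeta\in(0,1)$. Let
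$$\mathrm{err}(x):=\frac1N\sum_l\mathrm{TV}(\bar p^l,p_x^{y_l}).$$
In polynomial time, one can find $\hat x\in K$ such that $\mathrm{err}(\hat x)\le17d\,(\mathrm{err}(x^*)+\zeta)$ for every $x^*\in K$ of bit length at most $L$.

*Proof.* Fix $x^*$ and let $E':=\mathrm{err}(x^*)+\zeta$. Let $Z\subseteq K$ be a ball of radius $2^{-\mathrm{poly}}$ around $x^*$ on which $\mathrm{err}\le E'$ and all slacks are at least $2^{-\mathrm{poly}}$.

**The cut.** If $s_i(x)\le0$ for some $i$, return $a_i$. This cut keeps $Z$. Otherwise, let $E:=\mathrm{err}(x)$, and stop if $E=0$. Put $q^l:=p_x^{y_l}$, and for each pair $(l,i)$ define
$$v_{li}:=\sum_jq_j^l\frac{a_j}{s_j(x)}-\frac{a_i}{s_i(x)},\qquad\lambda_{li}:=\frac1N(\bar p_i^l-q_i^l)_+ .$$
The total mass is $E$. Apply Lemma D.1 with $\kappa:=E/(4d)$ and a value $\xi=2^{-\mathrm{poly}}$ fixed below. Return $g:=\sum_{l,i}\lambda_{li}\omega_{li}v_{li}$.

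**Validity.** Suppose $E>17dE'$. Let $x'\in Z$ and $u:=x'-x$. Put $r_i:=s_i(x')/s_i(x)$ and $\bar r_l:=\sum_jq_j^lr_j$. Then $\langle v_{li},u\rangle=\bar r_l-r_i$, and Jensen's inequality gives
$$p_{x'}^{y_l}(i)=\frac{q_i^lr_i^{-2}}{\sum_jq_j^lr_j^{-2}}\le q_i^l\,(\bar r_l/r_i)^2 .$$

If $\langle v_{li},u\rangle\le0$, then $p_{x'}^{y_l}(i)\le q_i^l$. So these pairs have mass at most $\mathrm{err}(x')\le E'$. Similarly, if $\langle v_{li},u\rangle\le\zeta r_i$, then $p_{x'}^{y_l}(i)\le(1+3\zeta)q_i^l$. These pairs have mass at most $E'+3\zeta<E/2$.

By Part 1 of Lemma D.1, the pairs with $\omega_{li}=1$ have mass at least $E/2$. One of them therefore has $f_{li}>\zeta r_i$. By Part 2, $D\ge\zeta\min_ir_i\ge2^{-\mathrm{poly}}$. This bound does not depend on $\xi$, so we can fix $\xi$ with $\xi\|u\|_2^2\le\kappa D^2/2$ for all $x'\in Z$. Then
$$\langle g,u\rangle\ge\sum\lambda_{li}|f_{li}|-2E'D\ge\frac1D\sum\lambda_{li}f_{li}^2-2E'D\ge D\Big(\frac E{8d}-2E'\Big)>\frac{D\zeta}8,$$
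where the first step bounds the pairs with $f_{li}<0$, the second uses Part 2, and the third uses Part 3.

By Fact A.3, some listed point lies in $K$ and has $\mathrm{err}\le17dE'$. Output the best listed point of $K$. ∎

## E Learning Profiles from Samples

In this section, we show what a sample reveals about a profile, and then recover the profile.

### E.1 Importance Weights

The weights in the next lemma depend on $x^*$ and are used only in the analysis.

**Lemma E.1.** Suppose the following hold:

- $x^*\in K$, $H:=H_{x^*}$ and $\pi:=\sigma(x^*)/d$.
- $\hat\pi$ is a positive probability vector with $\|\hat\pi-\pi\|_{(3)}\le\gamma\le1/(4d)$.
- $\tilde w_i:=s_i(x^*)^{-2}\,\hat\pi_i/\pi_i$.

Then we have:

- **Part 1.** $\frac12H\preceq H_{\tilde w}\preceq\frac32H$ and $\|\sigma_{\tilde w}-d\hat\pi\|_1\le2d\gamma$.
- **Part 2.** $\|p_{\tilde w}^y-p_{x^*}^y\|_{(2)}\le2d\gamma$ for every $y\ne0$.

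*Proof.* Let $u_i$ be the unit vector along $H^{-1/2}a_i$, and let $R:=H^{-1/2}H_{\tilde w}H^{-1/2}$. Then $I=d\sum_i\pi_iu_iu_i^\top$ and $R=d\sum_i\hat\pi_iu_iu_i^\top$.

**Proof of Part 1.** For symmetric $Y$ with $\|Y\|\le1$, the function $i\mapsto u_i^\top Yu_i$ is bounded by $1$ and has quadratic level sets. Fact A.4 gives $\|R-I\|_{\mathrm{tr}}\le2d\gamma\le1/2$, which proves the first claim. Since $(\sigma_{\tilde w})_i=d\hat\pi_iu_i^\top R^{-1}u_i$,
$$\|\sigma_{\tilde w}-d\hat\pi\|_1\le d\sum_i\hat\pi_i\,u_i^\top|R^{-1}-I|\,u_i=\mathrm{tr}(R\,|R^{-1}-I|)=\|R-I\|_{\mathrm{tr}} .$$

**Proof of Part 2.** Scale $y$ so that $y^\top Hy=1$, and let $\phi_i:=\langle u_i,H^{1/2}y\rangle^2\in[0,1]$. Then $p_{x^*}^y(i)=d\pi_i\phi_i$, and $p_{\tilde w}^y$ is the normalization of the vector $(d\hat\pi_i\phi_i)_i$. The sets $\{\phi>\theta\}$ are quadratic. Integrating over $\theta$ gives $|d\sum_{i\in T}(\hat\pi_i-\pi_i)\phi_i|\le d\gamma$ for every intersection $T$ of two quadratic sets. The case $T=[n]$ shows that normalization moves the vector by at most $d\gamma$ in $\ell_1$. ∎

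### E.2 From Discrepancy to Total Variation

**Lemma E.2** (Learn). Given $y\ne0$, a probability vector $\hat p$, a length $L$ in unary, and $\zeta>0$, one can compute in polynomial time a probability vector $\bar p$ with the following property. If $x^*\in K$ has bit length at most $L$ and $\|\hat p-p_{x^*}^y\|_{(2)}\le\gamma$ for some $\gamma\in[\zeta,1/2]$, then
$$\mathrm{TV}(\bar p,p_{x^*}^y)=O(d\gamma\log(1/\gamma)).$$

*Proof.* Let $k:=d+1$ and $p:=p_{x^*}^y$. Call $z\in\mathbb R^k$ *admissible* if $\langle\bar a_i,z\rangle>0$ for all $i$. For such $z$, define the unnormalized vector
$$q_z(i):=\langle a_i,y\rangle^2/\langle\bar a_i,z\rangle^2 .$$
Then $p=q_{z^*}$ for $z^*:=\sqrt{y^\top H_{x^*}y}\,(x^*,1)$.

The claim is trivial for $\gamma>1/32$. Otherwise, after increasing $\gamma$ by a factor of at most $4$, we may assume that $\gamma\le1/8$ is a power of two and $\|\hat p-p\|_{(2)}\le\gamma/2$. The algorithm tries all powers of two in $[\zeta,1/8]$. Let $Z$ be a ball of admissible points around $z^*$, of radius $2^{-\mathrm{poly}}$, on which $\|q_{z'}-p\|_1\le\gamma/2$.

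**The cut.** If $\langle\bar a_i,z\rangle\le0$ for some $i$, return $\bar a_i$. Otherwise, put $q:=q_z$ and $v_i:=\bar a_i/\langle\bar a_i,z\rangle$. For the analysis, fix $z'\in Z$ and write $p':=q_{z'}$, $u:=z'-z$ and $t_i:=\langle v_i,u\rangle>-1$. Then
$$p_i'=q_i(1+t_i)^{-2},\qquad\|\hat p-p'\|_{(2)}\le\gamma .$$

If $\|q\|_1\ge2$, return $\sum_iq_iv_i$. This cut is valid, because $(1+t)^{-2}\ge1-2t$ gives $2\sum_iq_it_i\ge\|q\|_1-\|p'\|_1>0$.

If $\|q\|_1<2$, consider the $J\le\log_2(1/\gamma)$ scales $\kappa\in\{1,\frac12,\dots,8\gamma\}$. At each scale, apply Lemma D.1 with masses $q_i+\hat p_i$. Choose $\xi=2^{-\mathrm{poly}}$ so that $\xi\|u\|_2^2\le\gamma^2$ for all $z'\in Z$. Call the resulting weights $\omega_{\kappa,i}$, and return
$$g:=\sum_\kappa\kappa\,g_\kappa,\qquad g_\kappa:=\sum_i(q_i-\hat p_i)\,\omega_{\kappa,i}\,v_i .$$
We show that $\langle g,u\rangle\le\gamma^2$ implies $\|q-p'\|_1=O(d\gamma J)$.

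**One scale.** We have $q_i-p_i'=(q_i+p_i')\psi(t_i)$, where $\psi(t):=\frac{(1+t)^2-1}{(1+t)^2+1}$. For $t>-1$, the value $\psi(t)$ has the sign of $t$, and
$$\tfrac12\min\{1,|t|\}\le|\psi(t)|\le2\min\{1,|t|\}.\tag{3}$$

Let $G$, $f_i=\omega_{\kappa,i}t_i$ and $D=D_\kappa$ be as in Lemma D.1. For $\theta>0$, we have $f_i>\theta$ exactly when $t_i>\theta$ and $t_i^2>\theta^2\kappa v_i^\top G^{-1}v_i$. After multiplication by $\langle\bar a_i,z\rangle^2$, each of these two conditions defines a quadratic set. The same holds for $f_i<-\theta$. So Fact A.4 and Part 3 of Lemma D.1 give
$$\sum_i(q_i+p_i')f_i^2\ge(\kappa-2\gamma)D^2-\gamma^2\ge\tfrac12\kappa D^2-\gamma^2 .$$
By Eq. (3), $|\psi(t_i)|\ge|f_i|/(2\max\{1,D\})$. Using Fact A.4 again,
$$\langle g_\kappa,u\rangle\ge\sum_i(q_i-p_i')f_i-2\gamma D\ge\tfrac14\kappa D\min\{1,D\}-\gamma^2-2\gamma D .$$
Put $\theta_\kappa:=\kappa\min\{1,D_\kappa\}$. Then
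$$\kappa\langle g_\kappa,u\rangle\ge\kappa D\Big(\frac{\theta_\kappa}4-2\gamma\Big)-\gamma^2\ge\theta_\kappa\Big(\frac{\theta_\kappa}4-2\gamma\Big)-\gamma^2\ge\gamma\theta_\kappa-10\gamma^2 .$$
The second step is an equality if $D\le1$. If $D>1$, it holds because $\theta_\kappa=\kappa\ge8\gamma$. The last step is $(\theta_\kappa/2-3\gamma)^2\ge0$.

**All scales.** Suppose $\langle g,u\rangle\le\gamma^2$. Summing the last display gives $\sum_\kappa\theta_\kappa\le11\gamma J$.

The set $U_\kappa:=\{i:\omega_{\kappa,i}<1\}$ is quadratic. By Part 1 of Lemma D.1, $(q+p')(U_\kappa)\le2k\kappa+\gamma\le3k\kappa$. Outside $U_\kappa$, we have $|t_i|\le D_\kappa$.

Assign each index to the largest $\kappa$ for which it lies outside $U_\kappa$. Indices assigned to $\kappa<1$ lie in $U_{2\kappa}$, so their mass under $q+p'$ is at most $6k\kappa$. This bound also holds for $\kappa=1$, since the total mass is at most $4$. Unassigned indices lie in $U_{8\gamma}$. By Eq. (3),
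$$\|q-p'\|_1\le12k\sum_\kappa\theta_\kappa+24k\gamma=O(d\gamma J).$$
By Fact A.3, the list contains an admissible $z_0$ with $\Delta:=\|q_{z_0}-p\|_1=O(d\gamma\log(1/\gamma))$.

**Selection.** We use the minimum distance rule [DL01]. Pool the admissible points from all runs. For each ordered pair of them, form the quadratic set $T_{z,z'}:=\{i:\langle\bar a_i,z\rangle^2<\langle\bar a_i,z'\rangle^2\}$. Choose $\hat z$ to minimize the maximum of $|q_{\hat z}(T)-\hat p(T)|$ over these sets.

This maximum is at most $\Delta+\gamma$ for $z_0$, and hence for $\hat z$. Therefore
$$\|q_{\hat z}-q_{z_0}\|_1=(q_{\hat z}-q_{z_0})(T_{\hat z,z_0})+(q_{z_0}-q_{\hat z})(T_{z_0,\hat z})\le4(\Delta+\gamma).$$
Output $q_{\hat z}/\|q_{\hat z}\|_1$. Normalization at most doubles the distance to $p$. ∎

## F Hardness

In this section, we prove Theorem 1.5 and show that the signs must be known. Minimum Monotone Satisfying Assignment (MMSA) asks for the fewest true variables that satisfy a given AND/OR formula. Dinur and Safra [DS04] proved that, for every $\epsilon>0$, it is NP-hard to approximate within $2^{\log^{1-\epsilon}M}$ on formulas of size $M$.

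**Theorem F.1** (Formal version of Theorem 1.5).

- **Part 1.** Let $p\in\{1,2\}$, $\epsilon\in(0,1)$ and $\alpha:=2^{\log^{1-\epsilon}d}$. It is NP-hard to find $x\in K$ with $\|\sigma(x)-c\|_p\le\alpha\inf_{x'\in K}\|\sigma(x')-c\|_p+1$, or to approximate the infimum within $\alpha$. This holds even for bounded $K$ and $n=O(d)$.
- **Part 2.** Let $x$ range over all points with nonzero slacks. Given $\zeta$ in binary, it is NP-hard to distinguish $\inf_x\|\sigma(x)-c\|_1=0$ from $\inf_x\|\sigma(x)-c\|_1\ge\zeta$.

*Proof.* **Proof of Part 1.** Write an MMSA formula with gates of fan-in two. It has $M$ nodes, one for each variable and each gate. Let $\mathrm{opt}\ge1$ be its optimum. Give each node $g$ a coordinate $u_g$, and impose:

- $0<u_g<2^{M+1}$ for every node, and $u_{\mathrm{out}}>1$;
- $u_g<u_{g'}$ and $u_g<u_{g''}$ if $g=g'\wedge g''$;
- $u_g<u_{g'}+u_{g''}$ if $g=g'\vee g''$.

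Let $\delta:=2^{-M-2}$. For each variable $j$, add $R:=100M$ gadgets. Each gadget has its own coordinate $v$ and three rows, with slacks $v$, $2\delta-v$ and $v+u_j$. Let $c$ equal $1/3$ on gadget rows and $0$ elsewhere. Then $d=O(M^2)$ and $n=O(d)$.

Let $\sigma'(x)$ be the diagonal of the projection onto the span of the gadget columns of $A(x)$. These columns have disjoint supports. So on each gadget, $\sigma'(x)$ is the probability vector proportional to $(v^{-2},(2\delta-v)^{-2},(v+u_j)^{-2})$, and it vanishes on the other rows. The difference $\sigma(x)-\sigma'(x)$ is the diagonal of a projection of rank $M$. Hence
$$\|\sigma(x)-\sigma'(x)\|_p\le M^{1/p}\le R^{1/p}/10 .$$

For $x\in K$, set the variables in $T:=\{j:u_j>2^{-M}\}$ to true. By induction, a node of height $h$ with $u_g>2^{h-M}$ is true. So $T$ satisfies the formula. In a gadget of $j\in T$, we have $v+u_j>3v$. Its third entry of $\sigma'$ is then at most $1/10$, and differs from $1/3$ by more than $1/5$. Therefore
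$$\|\sigma(x)-c\|_p\ge\tfrac1{10}(R|T|)^{1/p}.$$

Conversely, take an optimal assignment. Set $u_j=2^M$ for true variables and $u_j=\theta$ for false ones. Give each AND gate half the minimum of its inputs and each OR gate half their sum. Set $v=\delta$ in every gadget. This point lies in $K$. As $\theta\to0$, the gadgets of false variables match $c$. Each other gadget contributes at most $2$ to $\|\sigma'-c\|_p^p$. So the infimum is at most $3(R\cdot\mathrm{opt})^{1/p}$.

The infimum is thus within a constant factor of $(R\cdot\mathrm{opt})^{1/p}$, and a point as in the statement gives $|T|\le(30\alpha+10)^p\,\mathrm{opt}$. For large $M$, any factor $O(\alpha^2)$ is below $2^{\log^{1-\epsilon/2}M}$.

**Proof of Part 2.** Take a Partition instance $a\in\mathbb Z_{>0}^d$, scaled to have even entries. Use the slacks $x_1,\dots,x_d$ and $1\pm\langle a,x\rangle$, and let $c:=\sigma_{\mathbf 1}$. If $x\in\{\pm1\}^d$ has $\langle a,x\rangle=0$, then all slacks have modulus $1$ and $\sigma(x)=c$.

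Conversely, suppose $\|\sigma(x)-c\|_1<\zeta$ for a small enough $\zeta=2^{-\mathrm{poly}}$. Every basis has probability at least $2^{-\mathrm{poly}}$ under $\mu_{\mathbf 1}$. Apply Theorem B.4 to the weights $s_i(x)^{-2}$, and compare the coordinate basis with its single exchanges. This shows that every $|s_i(x)|$ is within a factor $1\pm1/(4\|a\|_1)$ of $|x_1|$. Hence $1+|\langle a,x\rangle|\le\frac54|x_1|$, and so $|\langle a,\mathrm{sign}(x)\rangle|\le\frac32$. This inner product is an even integer, so it is zero. ∎

## G Main Theorems

In this section, we assemble the algorithm and prove Theorems 1.2 and 1.3. The length $L$ passed to Learn and Fit is the bound of Lemma C.2 for accuracy $\zeta/(4d)$.

**Algorithm 1.** Invert$(A,b,c,\zeta)$

1. Compute weights $w$ for the target $c$ by Fact A.2.
2. Draw $N=\lceil8d\ln(100d)\rceil$ independent sets $F_l\sim\nu_w$, and put $y_l:=y_{F_l}$.
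3. If $c$ is a vector of observed scores, put $\bar p^l:=p_w^{y_l}$. If $c$ comes from a sample, obtain $\bar p^l$ by applying Learn (Lemma E.2) to $y_l$ and $p_w^{y_l}$.
4. Return the output $\hat x$ of Fit (Lemma D.2).

**Theorem G.1** (Formal version of Theorem 1.2). Let $A,b,c$ be as in Definition 1.1, and let $\zeta\in(0,1)$. There is an algorithm that runs in time polynomial in the input length and $\log(1/\zeta)$. With probability at least $0.9$, it returns $\hat x\in K$ with
$$\|\sigma(\hat x)-c\|_1\le O(d^4)\cdot\mathrm{OPT}+\zeta .$$
In particular, if $\|c-\sigma(x^*)\|_1\le\zeta$ for some $x^*\in K$, then $\|\hat x-x^*\|_K=O(d^2\sqrt{n\zeta})$.

*Proof.* Run Algorithm 1, and let $\epsilon:=\mathrm{OPT}+\zeta$. By Lemma C.2 and Fact A.1, some $x^\circ\in K$ of bit length at most $L$ has $\|\sigma(x^\circ)-c\|_1\le\epsilon$. Also $\|\sigma_w-c\|_1\le\epsilon$. Theorem B.4 gives $\rho:=\mathrm{TV}(\mu_w,\mu_{x^\circ})\le24d\epsilon$.

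By Lemma C.1 and Markov's inequality, with probability at least $0.94$ the directions are $\frac N{2d}$-spread for $w$ and $\mathrm{err}(x^\circ)\le40\rho$. In that case,
$$\|\sigma(\hat x)-\sigma_w\|_1\le2d\,\mathrm{TV}(\mu_w,\mu_{\hat x})\le96d^2\,\mathrm{err}(\hat x)\le96d^2\cdot17d\,(40\rho+\zeta)=O(d^4\epsilon),$$
where the three inequalities use Fact A.1, Lemma B.3 and Lemma D.2. Replacing $\zeta$ by $\zeta/(Cd^4)$, for a large constant $C$, gives the first claim. The second follows from Theorem B.5. ∎

**Theorem G.2** (Formal version of Theorem 1.3). There is an absolute constant $C$ with the following property. Suppose that:

- $A,b$ are as in Definition 1.1, and $x^*\in K$ is arbitrary.
- $m$ indices are drawn independently from $\sigma(x^*)/d$.
- An adversary inspects them and replaces at most $\eta m$.
- $\gamma:=\eta+Cd/\sqrt m$ is at most $1/2$.

Then there is a polynomial-time algorithm that receives $A$, $b$ and the corrupted indices. With probability at least $0.9$, it returns $\hat x\in K$ with
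$$\mathrm{TV}(\sigma(\hat x)/d,\ \sigma(x^*)/d)\le\mathrm{TV}(\mu_{\hat x},\mu_{x^*})=O(d^5\gamma\log(1/\gamma)).$$

*Proof.* The first inequality is Fact A.1. For the second, we may assume that $d^5\gamma$ is below a small absolute constant, since otherwise the bound is trivial.

Let $\zeta:=1/m$. Let $\hat\pi$ be the empirical distribution of the corrupted indices, mixed with weight $\zeta$ of the uniform distribution. Run Algorithm 1 with $c:=d\hat\pi$.

Using Lemma C.2, replace $x^*$ by a point of bit length at most $L$. This moves both $\mu_{x^*}$ and $\pi:=\sigma(x^*)/d$ by at most $\zeta$ in total variation. By Fact A.4, with probability at least $0.99$ we have $\|\hat\pi-\pi\|_{(3)}\le\gamma$. Assume this, and let $\tilde w$ be as in Lemma E.1.

**Proof that the weights are accurate.** Fact A.2 and Part 1 of Lemma E.1 give $\|\sigma_w-\sigma_{\tilde w}\|_1\le4d\gamma+\zeta\le5d\gamma$. By Theorem B.4, $\rho:=\mathrm{TV}(\mu_w,\mu_{\tilde w})\le60d^2\gamma$. In particular, $N\rho\le0.01$.

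**Proof that the directions are spread.** By Part 1 of Lemma C.1, the joint law of the sets $F_l$ is within $N\rho$ of the law of $N$ draws from $\nu_{\tilde w}$. So with probability at least $0.98$, the directions are $\frac N{2d}$-spread for $\tilde w$. By Part 1 of Lemma E.1, they are then $\frac N{6d}$-spread for $x^*$.

**Proof that the profiles are accurate.** Let $\gamma_l:=\mathrm{TV}(p_w^{y_l},p_{\tilde w}^{y_l})+2d\gamma$. By Part 2 of Lemma E.1, $\|p_w^{y_l}-p_{x^*}^{y_l}\|_{(2)}\le\gamma_l$. Since $\gamma_l\ge\gamma\ge\zeta$, Lemma E.2 gives
$$\mathrm{TV}(\bar p^l,p_{x^*}^{y_l})=O(d\gamma_l\log(1/\gamma)).$$
This bound is trivial when $\gamma_l>1/2$. By Lemma C.1 and Markov's inequality, with probability at least $0.95$ the average of the $\gamma_l$ is at most $40\rho+2d\gamma=O(d^2\gamma)$. Hence $\mathrm{err}(x^*)=O(d^3\gamma\log(1/\gamma))$.

**Proof of the final bound.** All these events hold together with probability at least $0.92$. Lemma D.2 gives $\mathrm{err}(\hat x)=O(d^4\gamma\log(1/\gamma))$. Applying Lemma B.3 at $x^*$,
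$$\mathrm{TV}(\mu_{x^*},\mu_{\hat x})\le144d\,\big(\mathrm{err}(x^*)+\mathrm{err}(\hat x)\big)=O(d^5\gamma\log(1/\gamma)).\qquad∎$$

Taking $m=\widetilde O(d^{12}/\epsilon^2)$ gives Theorem 1.3.

## References

[Bar98] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae*, 1998.

[Bes75] J. Besag. Statistical analysis of non-lattice data. *The Statistician*, 1975.

[BFKV98] A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.

[CLM+15] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015. arXiv:1408.5099.

[Der19] M. Dereziński. Fast determinantal point processes via distortion-free intermediate sampling. *COLT*, 2019. arXiv:1811.03717.

[DL01] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

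[DPT21] I. Diakonikolas, J. Park, C. Tzamos. ReLU regression with Massart noise. *NeurIPS*, 2021.

[DR24] D. Dadush, A. Ramachandran. Strongly polynomial frame scaling to high precision. *SODA*, 2024. arXiv:2402.04799.

[DS04] I. Dinur, S. Safra. On the hardness of approximating label-cover. *Information Processing Letters*, 2004.

[For02] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.

[GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[GSY24] Y. Gu, Z. Song, J. Yin. Binary hypothesis testing for softmax models and leverage score models. arXiv:2405.06003, 2024.

[HKPV06] J. B. Hough, M. Krishnapur, Y. Peres, B. Virág. Determinantal processes and independence. *Probability Surveys*, 2006.

[HM19] L. Hamilton, A. Moitra. The Paulsen problem made simple. *ITCS*, 2019. arXiv:1809.04726.

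[LSW+24] Z. Li, Z. Song, W. Wang, J. Yin, Z. Yu. How to inverting the leverage score distribution? arXiv preprint, April 2024.

[LSXY24] C. Li, Z. Song, Z. Xu, J. Yin. Inverting the leverage score gradient: an efficient approximate Newton method. arXiv:2408.11267, 2024.

[SV19] D. Straszak, N. K. Vishnoi. Maximum entropy distributions: bit complexity and stability. *COLT*, 2019. arXiv:1711.02036.

[Tro12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

[Vai96] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 1996.
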